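# Unbiased Nash Equilibria under Differentially Private Payoff Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the players of a network game can privatize their payoff functions without biasing the Nash equilibrium (NE). For monotone games, we prove that independent perturbations whose law is the same at every action profile produce exactly the same NE distribution as random constants added to the marginal payoffs. Conversely, centered perturbations of this kind are the only ones that keep a player's first-order condition unbiased in every game. We propose a spherical functional perturbation (SFP) mechanism of this kind. In linear-quadratic (LQ) games, it protects all interaction weights. Under explicit margin conditions, its NE is exactly unbiased and has a closed-form law. We then show that, among game-independent perturbations, no private LQ perturbation is unbiased, no private perturbation of any form is unbiased on unbounded action spaces, and the variance of SFP is unimprovable in general beyond a logarithmic factor.

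## I. Introduction

Network games describe agents whose incentives depend on the actions of their neighbors [2]. The messages exchanged while reaching an equilibrium reveal those incentives, and differential privacy [3] is the standard way of limiting the disclosure. Adding noise to every message trades accuracy for privacy [4]. Exact convergence has been obtained under weaker privacy notions [5], which leave multilinear payoffs exposed [6].

Functional perturbation [7] takes another route. Each player randomizes her payoff once, after which every equilibrium-seeking or learning process is private. Chen and Shi [1] brought this idea to games with their Laplace linear-quadratic functional perturbation (LLQFP) mechanism.

**Problem of Interest.** Chen and Shi observe that the NE produced by LLQFP is always biased. They trace the bias to a quadratic coefficient whose positive mean preserves concavity. We ask whether bias is an inherent cost of payoff perturbation and, if not, which perturbations avoid it.

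Centering the noise does not help. A player's noise moves her action, her neighbors respond, and her noise is then evaluated at a point that it has itself selected. This feedback creates bias across every edge.

When only the marginal benefits of an LQ game are private, the NE is linear in the data, and zero-mean noise gives the correct mean [8]. The difficulty lies in the interaction weights. Debiasing by post-processing [9], [10] yields estimators, whereas here the equilibrium that is actually played must be unbiased. Limits on unbiased private mean estimation appear in [11]. To our knowledge, no earlier payoff perturbation hides the weights and has an unbiased NE, and no impossibility result for this task was known.

**Contributions.**

- For monotone games, we determine the exact law of the NE under independent *homogeneous* perturbations, including equilibria on the boundary (Theorem 1). We also prove a converse (Theorem 3).
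- We construct a private homogeneous perturbation (Theorem 2). For LQ games, it gives an unbiased NE with exact formulas for the covariance and the expected payoffs (Theorem 4).
- We prove that unbiasedness requires leaving the LQ class, and that it forces the variance at every equilibrium to grow with the range of equilibria to be served (Theorem 5).

**Organization.** Section II sets up the problem and Section III gives the algorithm. Sections IV and V treat monotone and LQ games. Section VI contains examples, and Section VII concludes.

## II. Problem Formulation

### A. Network Games

The players $\mathrm V=\{1,\dots,n\}$ are the nodes of a public undirected graph. Player $i$ has neighbor set $\mathrm N_i$ and degree $d_i$, and we write $\mathrm S_i=\mathrm N_i\cup\{i\}$. Her action lies in a nondegenerate closed interval $\mathcal A_i\ni0$. The set $\mathcal A=\prod_i\mathcal A_i$ is compact, except in Section V-B.

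The payoff $f_i$ depends on $\mathbf x_{\mathrm S_i}$ and has a continuous marginal payoff $\phi_i=\partial f_i/\partial x_i$. Terms not involving $x_i$ do not affect incentives, so we normalize $f_i(0,\mathbf x_{-i})=0$ and identify the game with $\boldsymbol\phi$. The game is *strictly monotone* if
$$(\boldsymbol\phi(\mathbf x)-\boldsymbol\phi(\mathbf x'))^\top(\mathbf x-\mathbf x')<0\qquad\text{for all }\mathbf x\ne\mathbf x'.\tag{1}$$
It is *strongly monotone* with modulus $l_m>0$ if the left side is at most $-l_m\|\mathbf x-\mathbf x'\|^2$.

We use the following standard facts [14]. A strictly monotone game on a compact $\mathcal A$, or a strongly monotone game on any $\mathcal A$, has a unique NE $\mathbf x^*$, characterized by
$$\phi_i(\mathbf x^*)(t-x_i^*)\le0\qquad\text{for all }t\in\mathcal A_i,\ i\in\mathrm V.\tag{2}$$
In the compact case, $\mathbf x^*$ is continuous in $\boldsymbol\phi$ for the uniform norm. Let $\mathbf x^*(\mathbf c)$ denote the NE of $\boldsymbol\phi+\mathbf c$ for a constant vector $\mathbf c$. Under strong monotonicity, (2) gives
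$$\|\mathbf x^*(\mathbf c)-\mathbf x^*\|\le\|\mathbf c\|/l_m,\qquad\|\mathbf x^*\|\le\|\boldsymbol\phi(\mathbf 0)\|/l_m.\tag{3}$$

### B. Problem Definition

Each player has a public feature map $\boldsymbol\psi_i:\mathcal A\to\mathbb R^{m_i}$. It is a $\kappa_i$-Lipschitz function of $\mathbf x_{\mathrm S_i}$ with $\|\boldsymbol\psi_i\|\le\Delta_i$.

**Definition 1 (Privacy).** Two games are *adjacent* if they differ for only one player $i$, and $\phi_i'-\phi_i=\mathbf h^\top\boldsymbol\psi_i$ with $\|\mathbf h\|\le1$. A mechanism $\mathbf f\mapsto\hat{\mathbf f}$ is *$(\epsilon,\delta)$-differentially private* if
$$\mathbb P(\hat{\mathbf f}\in E)\le e^\epsilon\,\mathbb P(\hat{\mathbf f}'\in E)+\delta$$
for all adjacent games and all measurable sets $E$.

Section V shows that this covers the $\mu$-adjacency of [1].

### C. Functional Perturbation

A *perturbation* is a random continuous map $\boldsymbol\xi:\mathcal A\to\mathbb R^n$ that is bounded on each bounded set by a deterministic constant. The released payoffs are
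$$\hat f_i(\mathbf x)=f_i(\mathbf x)+\int_0^{x_i}\xi_i(t,\mathbf x_{-i})\,dt.\tag{4}$$
Thus $\hat{\boldsymbol\phi}=\boldsymbol\phi+\boldsymbol\xi$, and we denote the perturbed NE by $\hat{\mathbf x}^*$. We call the perturbation *LQ* if $\boldsymbol\xi$ is almost surely (a.s.) affine, as it is in LLQFP.

**Definition 2 (Homogeneity).** The function $\xi_i$ is *homogeneous* if the law of the real random variable $\xi_i(\mathbf x)$ does not depend on $\mathbf x$. It is *centered* if $\mathbb E\xi_i\equiv0$. For homogeneous $\xi_1,\dots,\xi_n$, we let $\boldsymbol\beta$ be a random vector with independent coordinates $\beta_i\overset{d}{=}\xi_i(\mathbf x)$.

Homogeneity places no restriction on the joint law at different points. This freedom allows a homogeneous perturbation to hide slopes.

## III. The Proposed Algorithm

### A. SFP Algorithm

For $\epsilon,\delta\in(0,1)$, set
$$\sigma=\frac{\sqrt{2\ln(3/\delta)}}{\epsilon},\qquad a_i=\sigma\Big(\sqrt{m_i+1}+\sqrt{2\ln(8/\delta)}\Big),\qquad\Lambda^2=2\max_j\sum_{i\in\mathrm S_j}a_i^2\kappa_i^2 .$$

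**Algorithm 1 (Spherical Functional Perturbation).** Each player $i$ independently does the following.

1. Lift the features to a sphere: $\boldsymbol\Psi_i=\big(\boldsymbol\psi_i,\ \sqrt{2\Delta_i^2-\|\boldsymbol\psi_i\|^2}\big)$.
2. Draw $\mathbf w_i$ from $\mathcal N(\mathbf 0,\sigma^2\mathbf I_{m_i+1})$ conditioned on $\|\mathbf w_i\|\le a_i$.
3. Release the payoff (4) with $\xi_i=\mathbf w_i^\top\boldsymbol\Psi_i$.

Adding noise to coefficients is the approach of [1], [7], [15]. Algorithm 1 differs in two respects:

- It adds one feature that equalizes the noise over $\mathcal A$. The same lift is used for another purpose in inner product search [16].
- It truncates radially, which preserves this equalization.

### B. Homogeneity and Privacy Guarantee

**Lemma 1.** *Algorithm 1 has the following properties.*

*(i) The $\xi_i$ are independent, centered and homogeneous, with $|\beta_i|\le\sqrt2a_i\Delta_i$ and $v_i:=\mathbb E\beta_i^2\le2\sigma^2\Delta_i^2$.*

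*(ii) The map $\boldsymbol\xi$ is $\Lambda$-Lipschitz.*

*(iii) The release is $(\epsilon,\delta)$-differentially private.*

*Proof.* (i) We have $\|\boldsymbol\Psi_i\|\equiv\sqrt2\Delta_i$, and the law of $\mathbf w_i$ is orthogonally invariant. Hence $\xi_i(\mathbf x)\overset d=\sqrt2\Delta_iw_{i1}$ for every $\mathbf x$. The conditioning can only decrease $\mathbb E\|\mathbf w_i\|^2$, so $\mathbb Ew_{i1}^2\le\sigma^2$.

(ii) The function $\mathbf u\mapsto\sqrt{2\Delta_i^2-\|\mathbf u\|^2}$ is 1-Lipschitz on $\|\mathbf u\|\le\Delta_i$. Therefore
$$|\xi_i(\mathbf x)-\xi_i(\mathbf x')|^2\le2a_i^2\kappa_i^2\sum_{j\in\mathrm S_i}(x_j-x_j')^2 .$$
Summing over $i$ proves the claim.

(iii) Let $\mathbf Z$ be the unconditioned Gaussian vector. Gaussian concentration gives $\mathbb P(\|\mathbf Z\|>a_i)\le\delta/8$, so $\mathbf w_i$ and $\mathbf Z$ are within $\delta/8$ in total variation.

By [3, Theorem A.1], Gaussian noise with $\sigma\epsilon>\sqrt{2\ln(1.25/\delta_0)}$ and $\epsilon<1$ hides shifts of norm at most 1 with parameters $(\epsilon,\delta_0)$. This applies with $\delta_0=\delta/2$. So $\mathbf w_i$ hides such shifts with additive error at most $\delta/2+(1+e^\epsilon)\delta/8<\delta$.

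Passing to an adjacent game changes the release exactly as shifting $\mathbf w_i$ by $(\mathbf h,0)$ does. $\square$

## IV. Monotone Games

### A. Exact Law of the Perturbed Nash Equilibrium

We first consider a single random player.

**Lemma 2.** *Fix continuous functions $\Phi_j$, $j\neq i$. Let $\Phi_i$ be a random continuous function such that $\boldsymbol\Phi$ is a.s. strictly monotone. Then the law of the NE depends on $\Phi_i$ only through the function $\mathbf x\mapsto\mathbb P(\Phi_i(\mathbf x)\le0)$.*

*Proof.* For $t\in\mathcal A_i$, let $\mathbf z(t)$ be the unique profile with $z_i=t$ at which (2) holds for all $j\ne i$. This continuous curve does not depend on $\Phi_i$. Adding these inequalities at $t$ and $t'$ gives
$$\sum_{j\ne i}\big(\Phi_j(\mathbf z(t))-\Phi_j(\mathbf z(t'))\big)\big(z_j(t)-z_j(t')\big)\ge0 .$$
By (1), the function $\rho(t)=\Phi_i(\mathbf z(t))$ is therefore strictly decreasing. The NE is $\mathbf z(T)$, where $\rho(T)(t-T)\le0$ for all $t\in\mathcal A_i$.

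Fix $t\in\mathcal A_i$ with $t<\max\mathcal A_i$. If $T\le t$, then $\rho(t)\le\rho(T)\le0$. If $T>t$, then $\rho(t)>\rho(T)\ge0$. Hence
$$\mathbb P(T\le t)=\mathbb P\big(\Phi_i(\mathbf z(t))\le0\big),$$
which determines the law of $\mathbf z(T)$. $\square$

**Theorem 1.** *Let $\xi_1,\dots,\xi_n$ be independent and homogeneous, and suppose that $\boldsymbol\phi+\boldsymbol\xi$ is a.s. strictly monotone. Then*
$$\hat{\mathbf x}^*\overset d=\mathbf x^*(\boldsymbol\beta).\tag{5}$$
*If $\hat{\mathbf x}^*$ is a.s. interior, then $\boldsymbol\phi(\hat{\mathbf x}^*)\overset d=-\boldsymbol\beta$.*

*Proof.* We replace the players' noises one at a time, as in Lindeberg's method. Take $\boldsymbol\beta$ independent of $\boldsymbol\xi$, and put
$$\boldsymbol\Phi^k=\boldsymbol\phi+(\xi_1,\dots,\xi_k,\beta_{k+1},\dots,\beta_n),\qquad0\le k\le n.$$

We first check that each $\boldsymbol\Phi^k$ is a.s. strictly monotone. By Fubini's theorem, for almost every $(\xi_1,\dots,\xi_k)$ the map $\boldsymbol\Phi^n$ is strictly monotone for almost every value of the remaining noises. Fix such a realization and any $\mathbf x\ne\mathbf x'$, and average (1) over the remaining noises. Since $\mathbb E[\xi_j(\mathbf x)-\xi_j(\mathbf x')]=0$, the result is (1) for $\boldsymbol\Phi^k$.

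The games $\boldsymbol\Phi^k$ and $\boldsymbol\Phi^{k-1}$ differ only in component $k$. Condition on their common components, which are independent of $\xi_k$ and $\beta_k$. For every $\mathbf x$,
$$\mathbb P(\phi_k(\mathbf x)+\xi_k(\mathbf x)\le0)=\mathbb P(\phi_k(\mathbf x)+\beta_k\le0).$$
By Lemma 2, the two equilibria have the same conditional law, and hence the same law. Chaining over $k$ proves (5).

If $\hat{\mathbf x}^*$ is a.s. interior, then so is $\mathbf x^*(\boldsymbol\beta)$, and (2) gives $\boldsymbol\phi(\mathbf x^*(\boldsymbol\beta))=-\boldsymbol\beta$. $\square$

**Remark 1.** Adding $\beta_ix_i$ to a payoff is classical objective perturbation [17], which exposes every slope of $\phi_i$ if the payoff is published. Theorem 1 shows that the slopes can be randomized as well with no further effect on the law of the NE.

For smooth nondegenerate fields with interior zeros, (5) is closely related to the product rule for expected intersection currents of independent random hypersurfaces [12], [13]. The proof above needs neither derivatives nor densities, and it covers boundary equilibria.

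**Theorem 2.** *Let the game be strongly monotone with modulus $l_m>\Lambda$. Then Algorithm 1 is $(\epsilon,\delta)$-differentially private, always outputs a strongly monotone game, and satisfies (5). Moreover,*
$$\mathbb E\|\hat{\mathbf x}^*-\mathbf x^*\|^2\le\frac{\sum_iv_i}{l_m^2},\qquad\mathbb E\Big[\max_{t\in\mathcal A_i}f_i(t,\hat{\mathbf x}^*_{-i})-f_i(\hat{\mathbf x}^*)\Big]\le\frac{v_i}{2l_m}.$$

*Proof.* By Lemma 1, the release is private and the perturbed game has modulus $l_m-\Lambda$. Theorem 1 gives (5), so it suffices to prove both bounds for $\bar{\mathbf x}=\mathbf x^*(\boldsymbol\beta)$. The first follows from (3). For the second, strong concavity and (2) give
$$f_i(t,\bar{\mathbf x}_{-i})-f_i(\bar{\mathbf x})\le-\beta_i(t-\bar x_i)-\frac{l_m}2(t-\bar x_i)^2\le\frac{\beta_i^2}{2l_m}.\qquad\square$$

Both bounds involve the original modulus $l_m$, however small $l_m-\Lambda$ is. The second involves only the player's own noise.

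### B. Necessity of Homogeneity

In nonlinear games, the actions cannot be unbiased in general. If a neighbor responds by a strictly convex function of $x_i$, Jensen's inequality prevents both actions from being unbiased unless $\hat x_i^*$ is constant.

The property that survives is $\mathbb E\boldsymbol\phi(\hat{\mathbf x}^*)=\mathbf 0$. In LQ games with an interior NE, it is equivalent to $\mathbb E\hat{\mathbf x}^*=\mathbf x^*$. To characterize it, we compute the first-order effect of feedback. The next lemma is the weak form of a scalar conservation law solved along its characteristics.

**Lemma 3.** *Let $Y\subseteq\mathbb R^d$ be open and let $\chi\in C_c^\infty(Y)$. Let $\zeta$ be a random $K$-Lipschitz function on $Y$ with $|\zeta|\le B$. Let $\mathbf p:[-B,B]\to\mathbb R^d$ be smooth, and put $\mathbf Q(s)=\int_0^s\mathbf p$. For $\mathbf z\in\operatorname{supp}\chi$ and small $|t|$, the equation*
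$$u=\zeta(\mathbf z+t\,\mathbf p(u))$$
*has a unique solution $u_t(\mathbf z)\in[-B,B]$. The function $J(t)=\int\chi(\mathbf z)\,\mathbb Eu_t(\mathbf z)\,d\mathbf z$ is smooth near 0, and*
$$J(0)=\int\chi\,\mathbb E\zeta,\qquad J'(0)=-\int\nabla\chi^\top\,\mathbb E\,\mathbf Q(\zeta).$$

*Proof.* For small $|t|$, the map $s\mapsto\zeta(\mathbf z+t\mathbf p(s))$ is a contraction of $[-B,B]$. Its fixed point exceeds $s$ if and only if $\zeta(\mathbf z+t\mathbf p(s))>s$.

Put $H(s,\mathbf y)=\mathbb P(\zeta(\mathbf y)>s)-\mathbf 1_{\{s<0\}}$. Then $\mathbb Eu_t(\mathbf z)=\int_{-B}^BH(s,\mathbf z+t\mathbf p(s))\,ds$, and a translation gives
$$J(t)=\int_{-B}^B\int_YH(s,\mathbf y)\,\chi(\mathbf y-t\mathbf p(s))\,d\mathbf y\,ds.$$
Differentiate under the integral and use $\int_{-B}^B\mathbf p(s)H(s,\mathbf y)\,ds=\mathbb E\,\mathbf Q(\zeta(\mathbf y))$. $\square$

**Theorem 3.** *Suppose that only player $i$ perturbs. Let $\xi_i$ be a random $K$-Lipschitz function of $\mathbf x_{\mathrm S_i}$, with $|\xi_i|\le B$, whose law does not depend on the game. The following are equivalent.*

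*(a) $\xi_i$ is centered and homogeneous.*

*(b) $\mathbb E\phi_i(\hat{\mathbf x}^*)=0$ in every strongly monotone game on the graph whose perturbed game is a.s. strongly monotone with an interior NE.*

*Proof.* Theorem 1 shows that (a) implies (b).

Assume (b), and fix $j\in\mathrm S_i$ and an integer $k\ge1$. Let $q$ be smooth and compactly supported, with $q(s)=s^k$ on $[-B,B]$. Put $\mathbf p(s)=s\,\mathbf e_i+\eta\,q(s)\,\mathbf e_j$, where $\eta\ge0$ is so small that $p_i'\in[\frac12,2]$.

Let $Y$ be the interior of $\mathcal A$, and take $\chi\in C_c^\infty(Y)$, $\mathbf z\in\operatorname{supp}\chi$ and $t>0$. Define $s(x_i)$ by $x_i=z_i+tp_i(s)$, and consider the game
$$\phi_i(\mathbf x)=-s(x_i),\qquad\phi_l(\mathbf x)=z_l+t\,p_l(s(x_i))-x_l\quad(l\ne i).$$
It respects the graph, because $p_l=0$ for $l\notin\{i,j\}$.

Since $s'\in[\frac1{2t},\frac2t]$, the functions $tp_l(s(\cdot))$ are $C$-Lipschitz with $C$ independent of $t$. With $\mathbf r=\mathbf x-\mathbf x'$, the left side of (1), with or without $\xi_i$, is at most
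$$-\frac{r_i^2}{2t}-\|\mathbf r_{-i}\|^2+(C+K)\,|r_i|\,\|\mathbf r\|.$$
For small $t$, this is at most $-\frac12\|\mathbf r\|^2$, so both games are strongly monotone.

Apply Lemma 3 with $\zeta=\xi_i$. The map $\hat{\boldsymbol\phi}$ vanishes at the interior point $\mathbf z+t\mathbf p(u_t(\mathbf z))$. This point is therefore $\hat{\mathbf x}^*$, and $\phi_i(\hat{\mathbf x}^*)=-u_t(\mathbf z)$. By (b), $J(t)=0$ for all small $t>0$, so $J(0)=J'(0)=0$. The first equality gives $\mathbb E\xi_i\equiv0$, and the second gives
$$\frac12\int\partial_i\chi\;\mathbb E\xi_i^2+\frac{\eta}{k+1}\int\partial_j\chi\;\mathbb E\xi_i^{k+1}=0 .$$

Comparing $\eta=0$ with $\eta>0$ shows that $\partial_j\mathbb E\xi_i^{k+1}=0$ in the sense of distributions. This holds for all $j\in\mathrm S_i$ and $k\ge1$. The moments of $\xi_i(\mathbf x)$ are continuous in $\mathbf x$, so they are constant on $\mathcal A$. A bounded random variable is determined in law by its moments, which proves (a). $\square$

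## V. Linear-quadratic Games

We now take
$$f_i(\mathbf x)=-\tfrac12x_i^2+b_ix_i+\sum_{j\in\mathrm N_i}g_{ij}x_ix_j ,$$
where $g_{ij}$ and $g_{ji}$ are separate parameters. Then $\boldsymbol\phi(\mathbf x)=\mathbf b-(\mathbf I-\mathbf G)\mathbf x$. We assume strong monotonicity. The matrix $\mathbf M=(\mathbf I-\mathbf G)^{-1}$ then has a positive definite symmetric part, so $M_{ii}>0$.

Following [1], two games are *$\mu$-adjacent* if they differ only in one player's coefficients, each by at most $\mu$ in absolute value.

### A. Unbiased Differentially Private LQ Games

Let $\mathcal A\subseteq[-L,L]^n$, and choose
$$\boldsymbol\psi_i(\mathbf x)=\mu\sqrt{1+d_iL}\,\big(1,\ \mathbf x_{\mathrm N_i}/\sqrt L\big).\tag{6}$$
A $\mu$-adjacent change equals $\mathbf h^\top\boldsymbol\psi_i$ with
$$\mathbf h=\frac{\big(b_i'-b_i,\ \sqrt L\,(g'_{ij}-g_{ij})_{j\in\mathrm N_i}\big)}{\mu\sqrt{1+d_iL}},\qquad\|\mathbf h\|\le1 .$$
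Here $m_i=d_i+1$, $\Delta_i=\mu(1+d_iL)$ and $\kappa_i=\mu\sqrt{d_i+1/L}$. Each player draws $d_i+2$ random numbers, the same number as in LLQFP.

**Theorem 4.** *Run Algorithm 1 with the features (6). It is $(\epsilon,\delta)$-differentially private under $\mu$-adjacency. Suppose that $\Lambda<l_m$, and that $\mathbf M(\mathbf b+\mathbf c)\in\mathcal A$ whenever $|c_j|\le\sqrt2a_j\Delta_j$ for all $j$. Then $\hat{\mathbf x}^*\overset d=\mathbf x^*+\mathbf M\boldsymbol\beta$. In particular,*
$$\mathbb E\hat{\mathbf x}^*=\mathbf x^*,\qquad\operatorname{Cov}(\hat{\mathbf x}^*)=\mathbf M\operatorname{diag}(v_1,\dots,v_n)\mathbf M^\top,$$
$$\mathbb Ef_i(\hat{\mathbf x}^*)=f_i(\mathbf x^*)-M_{ii}v_i+\frac12\sum_{j\in\mathrm V}M_{ij}^2v_j .\tag{7}$$

*Proof.* Lemma 1 gives privacy. The profile $\mathbf M(\mathbf b+\mathbf c)$ is feasible and is a zero of $\boldsymbol\phi+\mathbf c$, so it equals $\mathbf x^*(\mathbf c)$. Theorem 2 now gives the law, and hence the mean and covariance. For (7), use the identity $f_i=\frac12x_i^2+x_i\phi_i$ together with $\boldsymbol\phi(\mathbf x^*+\mathbf M\boldsymbol\beta)=-\boldsymbol\beta$. $\square$

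For fixed $\delta$, both conditions hold in any game with an interior NE once $\mu/\epsilon$ is small enough. The constant $\Lambda$ depends on the degrees but not on $n$.

### B. The Price of Unbiasedness

Algorithm 1 leaves the LQ class, and its variance grows with $L$ even when $\mathbf x^*$ is small. We show that both features are forced. Action intervals may now be unbounded. Fix a player $i$ with $d_i\ge1$, and a nonempty open set $U$ of parameters $(\mathbf G,\mathbf b)$ of strongly monotone games on the graph.

**Assumption 1.** The law of $\boldsymbol\xi$ may depend on the coefficients of player $i$, but not on those of the other players. For each game in $U$, the perturbed game is a.s. strongly monotone with a deterministic modulus, and $\mathbb E\hat x_i^*=x_i^*$.

The first condition allows every game-independent perturbation, with arbitrary correlation between players. It also allows an arbitrary data-dependent mechanism used by player $i$ alone.

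**Lemma 4.** *Under Assumption 1, $\operatorname{Var}(\hat x_i^*)$ is locally constant in $b_j$ on $U$, for every $j\in\mathrm N_i$.*

*Proof.* Fix a game in $U$ and a small open interval $Y$ around $b_j$. We vary only $b_j$ and $g_{ji}$, so one realization of $\boldsymbol\xi$ serves for all the games considered. Let $\zeta(y)$ be the value of $\hat x_i^*$ when $b_j=y$. By (3), $\zeta$ is Lipschitz, and the equilibria of all nearby games are bounded by one constant $B$.

Let $\mathbf x$ be the perturbed NE for the coefficients $(z,\ g_{ji}+t)$. At the point $\mathbf x$, the marginal payoffs agree with those for the coefficients $(z+tx_i,\ g_{ji})$. By (2), $\mathbf x$ is also the perturbed NE of the latter game. Hence $x_i=\zeta(z+tx_i)$, and Lemma 3 with $p(s)=s$ gives
$$\frac{d}{dt}\Big|_{t=0}\int\chi(z)\,\mathbb E\hat x_i^*(z,g_{ji}+t)\,dz=-\frac12\int\chi'\;\mathbb E\zeta^2 .$$

The same identity holds for the unperturbed games. By unbiasedness, its left side is unchanged, and $\zeta$ is replaced by $\mathbb E\zeta$ on the right. Subtracting gives $\int\chi'\operatorname{Var}\zeta=0$ for all $\chi\in C_c^\infty(Y)$. So the continuous function $\operatorname{Var}\zeta$ is constant on $Y$. $\square$

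We also need a standard two-point bound of Hammersley–Chapman–Robbins type. For $\epsilon>0$ and $\delta\in[0,1)$, put
$$\theta=\tanh(\epsilon/2),\qquad\tau=\theta^2+(1-\theta^2)\delta,\qquad c_{\epsilon,\delta}=\frac{1-\tau}{4\tau}>0 .$$

**Lemma 5.** *Suppose that two laws on $\mathbb R$ satisfy the $(\epsilon,\delta)$-privacy inequality in both directions. If their means are $m,m'$ and their variances are $V,V'$, then $(V+V')/2\ge c_{\epsilon,\delta}(m-m')^2$.*

*Proof.* Let $p,q$ be their densities with respect to a common measure, and put $r=|p-q|/(p+q)\in[0,1]$. Then $r^2\le\theta^2+(1+\theta)(r-\theta)_+$. Since $e^\epsilon=(1+\theta)/(1-\theta)$,
$$(p+q)(r-\theta)_+=(1-\theta)\big[(p-e^\epsilon q)_++(q-e^\epsilon p)_+\big].$$
Each term in the bracket integrates to at most $\delta$, so $\int r^2(p+q)\le2\tau$. By the Cauchy–Schwarz inequality,
$$(m-m')^2=\Big(\int\big(s-\tfrac{m+m'}2\big)(p-q)\Big)^2\le2\tau\Big(V+V'+\tfrac12(m-m')^2\Big).$$
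Rearranging proves the claim. $\square$

**Theorem 5.** *Let Assumption 1 hold, and let the mechanism be $(\epsilon,\delta)$-differentially private on $U$ under $\mu$-adjacency, with $\delta<1$.*

*(i) If the original and perturbed NE are a.s. interior throughout $U$, then the perturbation cannot be LQ throughout $U$.*

*(ii) Let $(\mathbf G',\mathbf b')$ arise from $(\mathbf G,\mathbf b)$ by adding $\nu\in(0,\mu]$ to $b_i$ and to each $g_{ij}$, $j\in\mathrm N_i$. Let $\mathbf b_{\mathrm N_i}$ range over an open box $\mathcal B$ on which both games lie in $U$ and have interior original NE. Then the variances $V,V'$ of $\hat x_i^*$ in the two games are constant on $\mathcal B$, and*
$$\frac{V+V'}2\ \ge\ c_{\epsilon,\delta}\,\nu^2\,(M'_{ii})^2\,\sup_{\mathcal B}\Big(1+\sum_{j\in\mathrm N_i}x_j^*\Big)^2 .\tag{8}$$

*(iii) If $\mathcal A=\mathbb R^n$, then $U$ cannot contain all games with $\|\mathbf G\|<r$, for any $r>0$.*

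*Proof.* (i) Suppose that $\boldsymbol\xi(\mathbf x)=\mathbf c-\mathbf D\mathbf x$, and fix $j\in\mathrm N_i$. Then $\hat{\mathbf x}^*=\hat{\mathbf M}(\mathbf b+\mathbf c)$ with $\hat{\mathbf M}=(\mathbf I-\mathbf G+\mathbf D)^{-1}$. Thus $\hat x_i^*$ is affine in $b_j$ with slope $\hat M_{ij}$. Unbiasedness gives $\mathbb E\hat M_{ij}=M_{ij}$, and Lemma 4 gives $\operatorname{Var}\hat M_{ij}=0$.

Hence $\hat M_{ij}=M_{ij}$ a.s., and an observer can compute $\hat M_{ij}$ from the released payoffs. Since $\partial M_{ij}/\partial g_{ij}=M_{ii}M_{jj}>0$, two games that differ slightly in $g_{ij}$ are distinguished with certainty. This contradicts $\delta<1$.

(ii) The variances are constant by Lemma 4. Subtracting the equilibrium equations gives
$$(\mathbf I-\mathbf G')(\mathbf x'^*-\mathbf x^*)=\nu\Big(1+\sum_{j\in\mathrm N_i}x_j^*\Big)\mathbf e_i .$$
So the two means of $\hat x_i^*$ differ by $\nu M'_{ii}(1+\sum_{j\in\mathrm N_i}x_j^*)$. Because $\hat x_i^*$ is a function of the release, Lemma 5 applies at each point of $\mathcal B$. Taking the supremum gives (8).

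(iii) Otherwise, apply (ii) with $\mathbf G=\mathbf 0$, a small $\nu$, and $\mathcal B=\mathbb R^{d_i}$. The right side of (8) is infinite, while the variances are finite by (3). $\square$

Part (i) shows that no other bounded, game-independent law for the coefficients of LLQFP can remove its bias while keeping the weights private.

**Remark 2 (Near-optimality).** Take a $d$-regular graph, $\mathcal A=[-L,L]^n$, $\epsilon<1$ and $\delta\le\epsilon^2/4$. Then $c_{\epsilon,\delta}\ge1/(4\epsilon^2)$. In (ii), choose $\mathbf G=\mathbf 0$, $b_l=0$ for $l\notin\mathrm N_i$, $\nu=\mu$ and $\mathcal B=(-L/2,L/2)^d$. Let $\mu$ be small enough for Theorem 4 to apply on a neighborhood $U$ of these games. With $\Delta=\mu(1+dL)$, (8) gives
$$\frac{V+V'}{2}\ge\frac{\Delta^2}{16\epsilon^2}$$
at every point of $\mathcal B$, including the one where $\mathbf x^*=\mathbf 0$.

Algorithm 1 has $V\le4\ln(3/\delta)\Delta^2/\epsilon^2$ and $V'=(1+d\mu^2)V\le2V$. It therefore meets the lower bound up to a factor $O(\ln(1/\delta))$.

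**Remark 3 (Scalar actions are needed in Theorem 5).** Let the actions be complex, with payoffs
$$-\tfrac12|z_i|^2+\operatorname{Re}\Big[\bar z_i\Big(b_i+c_i+\sum_{j\in\mathrm N_i}(g_{ij}+W_{ij})z_j\Big)\Big].$$
Let each player draw her noise from a circularly symmetric Gaussian conditioned on a ball. This is private by the argument of Lemma 1(iii), and $\|\mathbf W\|\le l_m/2$ when $\mu$ is small. The NE is then $\sum_{k\ge0}(\mathbf M\mathbf W)^k\mathbf M(\mathbf b+\mathbf c)$. Multiplying $(\mathbf W,\mathbf c)$ by a unit complex number preserves its law, so every term containing noise has mean zero. The NE is thus unbiased. Debiasing by imaginary noise goes back to Stefanski [18].

## VI. Numerical Examples

Both examples have two players and are computed in closed form.

**Example 1 (Centering versus homogeneity).** Let $\mathcal A=[-5,5]^2$, $b_1=b_2=1$ and $g_{12}=g_{21}=\frac12$, so that $\mathbf x^*=(2,2)$. The two noises below illustrate bias only and are not calibrated for privacy.

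First, add independent fair signs $\pm\frac14$ to the two weights. Then $\hat x_1^*$ takes the values $4,\frac{28}{13},\frac{20}{13},\frac43$ with equal probability. Its mean is $\frac{88}{39}\approx2.26$, although the noise is centered.

Next, let $\vartheta_1,\vartheta_2$ be independent uniform angles, and for $j\neq i$ put
$$\xi_i=\tfrac15\Big(x_j\cos\vartheta_i+\sqrt{50-x_j^2}\,\sin\vartheta_i\Big).$$
This perturbation is homogeneous. Its slopes reach $\sqrt2/5$, which exceeds $\frac14$ but is below $l_m=\frac12$. The equilibrium equations are nonlinear, yet Theorem 1 gives
$$\hat x_1^*\overset d=2+\tfrac{\sqrt2}3\,(4\cos\vartheta_1+2\cos\vartheta_2),$$
whose mean is exactly 2.

**Example 2 (Privacy and payoffs).** In the experiments of [1], perturbation lowers all payoffs. By (7), under Algorithm 1 a player's expected payoff is nondecreasing in the noise variance of every other player. For $g_{12}=g_{21}=g$ and $v_1=v_2=v$, under the conditions of Theorem 4,
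$$\mathbb Ef_i(\hat{\mathbf x}^*)-f_i(\mathbf x^*)=\frac{(3g^2-1)\,v}{2(1-g^2)^2}.$$
Both players gain from privacy exactly when $g^2>\frac13$. A negative cost of privacy was found in a different model, dynamic games with misaligned objectives, by Chiu and Hale [19].

## VII. Conclusion

Bias is not inherent in private payoff perturbation. Independent homogeneous perturbations act on the NE of a monotone game, in law, as random constants do, and one extra feature per player makes a private perturbation homogeneous. In LQ games, this gives an exactly unbiased NE. Its costs, a non-quadratic payoff and a variance governed by the action range, are unavoidable under Assumption 1.

Three questions remain open. Unlike LLQFP, our guarantee needs the margin $\Lambda<l_m$, and we have not determined the weakest such condition. A logarithmic gap remains in Remark 2. Finally, Theorem 5 does not cover schemes in which several players use data-dependent noises whose biases are designed to cancel.
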